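# Subset selection for matrices with orthonormal rows: the second term in Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $t_F(m,k,n)$ be the least number such that every $m\times n$ matrix with orthonormal rows has $k$ columns whose pseudoinverse has Frobenius norm at most $t_F$. Its square is at least $mn/k$, and the volume sampling bound exceeds this value by a relative amount of about $m/k$. We prove that the true relative excess has order $\min\{m/k,\,m^3/k^2\}$ for $m\ge3$ and $2m\le k\le n/4$. A deterministic polynomial-time algorithm attains this order. For fixed $m\geq 3$, the coefficient of $k^{-2}$ is at most $m^2(m+1)^2/(8(m+2))$, and this constant is sharp if and only if $\mathbb R^m$ contains $m(m+1)/2$ equiangular lines. We find the second term of $t_F^2$ exactly for $m=2,3,7,23$, and within a factor of two for all other $m\ge2$.

## 1 Introduction

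### 1.1 Subset selection with orthonormal rows

Let $X\in\mathbb R^{m\times n}$ have columns $x_1,\dots,x_n$. Write $X_{\mathcal S}$ for the submatrix with column indices in $\mathcal S\subseteq\overline{1,n}=\{1,\dots,n\}$. For $m\le k\le n$, Kozyrev and Osinsky [1] consider

$$
t_F(m,k,n)=\sup_{XX^T=I}\ \min_{|\mathcal S|\le k,\ \operatorname{rank}X_{\mathcal S}=m}\|X_{\mathcal S}^\dagger\|_F .
$$

Adding a column to a full-rank submatrix never increases this norm, so we may take $|\mathcal S|=k$.

If all columns have equal length, then $\operatorname{tr}X_{\mathcal S}X_{\mathcal S}^T=km/n$, and hence $\|X_{\mathcal S}^\dagger\|_F^2\ge mn/k$. We therefore define the *excess* $\mathcal E\ge0$ by

$$
t_F^2(m,k,n)=\frac{mn}{k}\bigl(1+\mathcal E(m,k,n)\bigr).
$$

Every full-rank matrix has $k$ columns with

$$
\|X_{\mathcal S}^\dagger\|_F^2\le\frac{n-m+1}{k-m+1}\,\|X^\dagger\|_F^2, \tag{1}
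$$

see [4, 5]. For $m\ll k\ll n$ this bounds the excess by about $m/k$. Over all full-rank matrices, (1) is optimal. It is remarked in [1] that orthonormal rows behave differently in the Frobenius norm, and that $t_F$ is unknown. We ask how large the difference is.

**Problem 1.** How fast does $\mathcal E(m,k,n)$ decay as $k$ grows, and which matrices make the decay slowest?

### 1.2 Applications

The quantity $t_F$ enters the accuracy estimates for column and cross approximations discussed in [1]. It also describes arbitrary full-rank matrices. If $X=LQ$ with $QQ^T=I$, then $\|X_{\mathcal S}^\dagger X\|_F=\|Q_{\mathcal S}^\dagger\|_F$. Thus $t_F$ is the worst-case value of the objective studied in [2, 3].

In linear regression with unit noise variance, $\|X_{\mathcal S}^\dagger X\|_F^2/n$ is the average prediction variance over all $n$ points when only the responses in $\mathcal S$ are observed. Problem 1 asks how close to $m/k$ this variance can always be made.

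### 1.3 Our contributions

Throughout, $D=m(m+1)/2$.

1. We give a deterministic polynomial-time algorithm that proves, for all $m\le k\le n$,
$$
\mathcal E(m,k,n)\le\frac{5mD}{4(k-m+1)(k+D)} \tag{2}
$$
(Theorem 1). The decay in $k$ is quadratic once $k$ exceeds $D$.

2. For fixed $m\ge3$, we bound the coefficient of $k^{-2}$ by $m^2(m+1)^2/(8(m+2))$. The bound is attained precisely when $\mathbb R^m$ contains $D$ equiangular lines, and it is never off by more than a factor of two (Theorem 2). For example, as $k\to\infty$ and $n/k\to\infty$,
$$
t_F^2(3,k,n)=\frac{3n}{k}\left(1+\frac{18/5+o(1)}{k^2}\right),
$$
and asymptotically worst matrices are built from the six diagonals of the icosahedron.

3. We show that (2) has the right order in $m$ and $k$ jointly, for $m\ge 3$ and $2m\le k\le n/4$ (Theorem 3). The rate therefore changes at $k\asymp m^2$.

### 1.4 Related work

#### 1.4.1 Approximation algorithms

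Bound (1) is reached by greedy removal [4, 5] and, in expectation, by volume sampling [6]. For orthonormal rows, column exchange [3] and derandomized volume sampling [2] give fast algorithms. The latter paper lists (1) as the best known bound for this case. The barrier method [1] and interlacing polynomials [7] target the spectral norm and give a larger Frobenius excess.

| Method | Bound on $\mathcal E$ | Decay for fixed $m$, $k\ll n$ |
|---|---|---|
| Barrier method [1] | $\dfrac{k}{(\sqrt k-\sqrt{m-1})^2}-1$ | $k^{-1/2}$ |
| Removal and volume methods [2–6] | $\dfrac{(m-1)(n-k)}{n(k-m+1)}$ | $k^{-1}$ |
| Algorithm 1 | $\dfrac{5mD}{4(k-m+1)(k+D)}$ | $k^{-2}$ |

For large $m$ and $k\ll n$, the last bound is the smallest from about $k=m^2/8$ onwards.

In experimental design, a loss of $O(k^{-2})$ is classical for rounding a *fixed* optimal design under a smooth criterion [10, 11]. There the constant depends on the design. In Problem 1 the matrix may depend on $k$, and no column may be selected twice.

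#### 1.4.2 Lower bounds

Closely related worst-case problems do not have a quadratic rate. The factor in (1) is a lower bound for general matrices in both the spectral and Frobenius norms; see [1, Section 1.4.2]. Rounding general A-optimal designs likewise loses a relative amount of order $m/k$ [8, 9]. To our knowledge, the order of $\mathcal E$ had not been determined.

### 1.5 Organization

Section 2 develops the algorithm. Section 3 finds the sharp constant. Section 4 proves the lower bound that is uniform in $m$ and $k$.

## 2 A deterministic selection algorithm

### 2.1 Fractional selections and the potential

Assume $XX^T=I$. For weights $r\in[0,1]^n$ put

$$
M(r)=\sum_j r_jx_jx_j^T,\qquad \ell_j(r)=x_j^TM(r)^{-1}x_j .
$$

When $M(r)\succ0$, we have $r_j\ell_j\le1$ and $\sum_jr_j\ell_j=m$. Let $\mathcal P_s=\{r\in[0,1]^n:\sum_j r_j=s\}$.

An index $j$ is *fractional* if $0<r_j<1$. We call $r$ *reduced* if the pairs $(x_jx_j^T,1)$ with fractional $j$ are linearly independent. A reduced vector has at most $D+1$ fractional indices.

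Any $r\in\mathcal P_s$ can be reduced without changing $M(r)$ or $s$. As in Carathéodory's theorem, move along a linear dependence until a weight reaches $0$ or $1$, and repeat at most $n$ times.

**Definition 1.** For $M(r)\succ0$, let

$$
F(r)=\operatorname{tr}M(r)^{-1},\qquad \delta(r)=\sum_jr_j(1-r_j)\ell_j(r),\qquad \Psi(r)=\sum_jr_j+\delta(r)-m+1 .
$$

The *potential* is $\Phi(r)=F(r)\Psi(r)$. If $M(r)$ is singular, set $\Phi(r)=\infty$.

For the indicator of a set $\mathcal S$, the potential equals $(|\mathcal S|-m+1)\|X_{\mathcal S}^\dagger\|_F^2$. The usual proof of (1) starts from $r=(1,\dots,1)$ and never increases this quantity. We use a better starting point.

### 2.2 One step of the selection process

**Lemma 1.** Suppose $M(r)\succ0$ and at least $m$ weights equal $1$.

(a) Any fractional weight can be changed to one of the values $0,1$ without increasing $\Phi$.

(b) If $r$ is the indicator of a set $\mathcal T$ with $|\mathcal T|>m$, some index can be removed without increasing $\Phi$.

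*Proof.*

1. Let $i$ be fractional. Write $t=r_i$, $\ell=\ell_i(r)$, $M=M(r)$ and $y=M^{-1}x_i$. Let $r^+$ and $r^-$ have $i$-th weight $1$ and $0$, respectively. The numbers
$$
p^+=t\bigl(1+(1-t)\ell\bigr),\qquad p^-=(1-t)(1-t\ell)
$$
are nonnegative and sum to $1$. If $p^-=0$, omit all terms involving $r^-$ below. The Sherman–Morrison formula gives
$$
M(r^+)^{-1}=M^{-1}-\frac{(1-t)\,yy^T}{1+(1-t)\ell},\qquad M(r^-)^{-1}=M^{-1}+\frac{t\,yy^T}{1-t\ell}.
$$
Hence $\sum_\pm p^\pm M(r^\pm)^{-1}\preceq M^{-1}$, and in particular $\sum_\pm p^\pm F(r^\pm)\le F(r)$.

2. With $C=\sum_{j\ne i}r_j(1-r_j)x_jx_j^T\succeq0$, we have
$$
\Psi(r)=p^++\sum_{j\ne i}r_j+\operatorname{tr}(CM^{-1})-m+1 .
$$
Thus $\sum_\pm p^\pm\Psi(r^\pm)\le\Psi(r)$ as well. All these values of $\Psi$ are positive, so the Cauchy–Schwarz inequality gives $\sum_\pm p^\pm\sqrt{\Phi(r^\pm)}\le\sqrt{\Phi(r)}$. This proves (a).

3. In (b), removing an index $i$ with $\ell_i<1$ changes $F$ to $F_i=F+x_i^TM^{-2}x_i/(1-\ell_i)$. Summing over these indices gives
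$$
\sum_i(1-\ell_i)=|\mathcal T|-m,\qquad \sum_i(1-\ell_i)F_i\le(|\mathcal T|-m+1)F .
$$
So some $i$ satisfies $(|\mathcal T|-m)F_i\le(|\mathcal T|-m+1)F$. ∎

### 2.3 The starting point

**Lemma 2.** Let $s\in\overline{m,n}$ and $0<\varepsilon\le1$. Let $r\in\mathcal P_s$ be reduced and satisfy

$$
\log\det M(r)>\max_{r'\in\mathcal P_s}\log\det M(r')-\frac{\varepsilon^2}{20m^2}. \tag{3}
$$

Then

$$
F(r)\le\frac{(m+\varepsilon)n}{s},\qquad \delta(r)\le\frac{(m+\varepsilon)(D+1)}{4s}+\varepsilon .
$$

*Proof.* Write $\ell_j=\ell_j(r)$ and $M=M(r)$.

1. We claim that $\sum_jr'_j\ell_j\le m+\varepsilon$ for every $r'\in\mathcal P_s$. Otherwise, since the sum equals $m$ at $r'=r$, it equals $m+\varepsilon$ at some $r'\in\mathcal P_s$.

   The matrix $B=M^{-1/2}M(r')M^{-1/2}\succeq0$ then has trace $m+\varepsilon$, so $\|B-I\|_F^2\le5m^2$. Take $t=\varepsilon/(10m^2)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
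$$
\log\det\bigl(I+t(B-I)\bigr)\ge t\varepsilon-5m^2t^2=\frac{\varepsilon^2}{20m^2}.
$$
The point $r+t(r'-r)$ thus contradicts (3).

2. Orthonormality of the rows gives $F(r)=\sum_j\ell_j$. Taking $r'_j=s/n$ in step 1 proves the first bound.

3. Let $\mu$ be the $s$-th largest of the numbers $\ell_j$. By step 1, the sum of the $s$ largest satisfies $s\mu+\sum_j(\ell_j-\mu)_+\le m+\varepsilon$. Also,
$$
m=\sum_jr_j\ell_j\le s\mu+\sum_jr_j(\ell_j-\mu)_+ .
$$
Therefore $\mu\le(m+\varepsilon)/s$ and $\sum_j(1-r_j)(\ell_j-\mu)_+\le\varepsilon$. It follows that
$$
\delta(r)\le\mu\sum_jr_j(1-r_j)+\varepsilon\le\frac{\mu(D+1)}4+\varepsilon .\qquad∎
$$

### 2.4 The complete algorithm and its guarantee

**Algorithm 1.** *Input:* a full-rank $X\in\mathbb R^{m\times n}$ and $k\in\overline{m,n}$.

1. Compute $X=LQ$ and replace $X$ by $Q$. Set $s=k+D$ and $\varepsilon=1/(4s^2)$.
2. If $n\le s$, set $r=(1,\dots,1)$. Otherwise find $r\in\mathcal P_s$ satisfying (3), and reduce it.
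3. Change each fractional weight in turn to $0$ or $1$, whichever gives the smaller potential.
4. While more than $k$ columns remain, remove the one whose removal gives the smallest potential.
5. Return the remaining set $\mathcal S$.

**Theorem 1.** Algorithm 1 uses polynomially many arithmetic operations. It returns $k$ distinct indices such that $X_{\mathcal S}$ has rank $m$ and

$$
\|X_{\mathcal S}^\dagger X\|_F^2\le\frac{mn}{k}\left(1+\frac{5mD}{4(k-m+1)(k+D)}\right).
$$

*Proof.* We may assume $XX^T=I$. Put $k'=k-m+1$.

1. If $n\le s$, Lemma 1(b) gives (1), and so
$$
\frac{k}{mn}\|X_{\mathcal S}^\dagger\|_F^2\le\frac k{k'}\left(1-\frac{m-1}{s}\right)=1+\frac{(m-1)D}{k's}.
$$

2. Let $n>s$. The starting vector $r$ has at most $D+1$ fractional weights. Their sum is an integer, so it is at most $D$. Hence at least $k$ weights equal $1$, and Lemma 1 applies at every step. With $\delta=\delta(r)$, Lemma 2 gives
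$$
\frac{k}{mn}\|X_{\mathcal S}^\dagger\|_F^2\le\frac{k\,\Phi(r)}{mnk'}\le\frac{(1+\varepsilon)\,k(k'+D+\delta)}{k's}. \tag{4}
$$

3. We have $k(k'+D+\delta)=k's+(m-1)D+k\delta$. Since $\delta\le m$, this number is at most $k(s+1)\le s^2$. Lemma 2 also gives $k\delta\le m(D+1)/4+\varepsilon s$. The last numerator in (4) is therefore at most
$$
k's+(m-1)D+\frac{m(D+1)}4+2\varepsilon s^2\le k's+\frac54mD .
$$

4. Finding $r$ in (3) is a determinant maximization problem with inverse polynomial accuracy, which interior-point methods solve in polynomially many operations [14]. The other steps are elementary linear algebra. ∎

### 2.5 Relation to previous studies

Lemma 1(b) is the removal argument of [4, 5]. Lemma 1(a) derandomizes a determinantal distribution of the kind used in [8, 13]. The first two steps of Lemma 2 follow the Kiefer–Wolfowitz argument [12].

The improvement comes from the size of $\delta$. In general $\delta$ can be close to $m$. At a reduced point of maximal volume it is $O(m^3/k)$, and only $O(m^2)$ removals remain after rounding.

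## 3 The sharp constant

In this section $m\ge2$ is fixed, and implied constants may depend on it.

### 3.1 Rounding on a sphere

Let $p_1,\dots,p_N$ be vectors of common length $R>0$ in a Euclidean space, and write $Py=\sum_jy_jp_j$. For $w\in[0,1]^N$ with integer sum, define

$$
h(w)=\min\ \mathbb E\,\|P(z-w)\|^2 .
$$

The minimum is over random $z\in\{0,1\}^N$ with $\mathbb Ez=w$ and $\sum_jz_j=\sum_jw_j$. Such $z$ exist because an integer-sum slice of the cube has $0$–$1$ vertices.

The quantity $h(w)+\|Pw\|^2$ is the value of a linear program with costs $\|Pz\|^2$. It is continuous and piecewise linear in $w$ on each slice, and $1$-Lipschitz in the costs. Hence $h$ is jointly continuous in $w$ and the vectors $p_j$.

**Lemma 3.** For $N\ge3$,

$$
h(w)\le\frac{N^2}{4(N-1)}R^2 .
$$

If equality holds, then $\langle p_i,p_j\rangle=-R^2/(N-1)$ for all $i\ne j$. For $N=3$, the stronger bound $h(w)\le R^2$ holds.

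*Proof.* Let $w$ maximize $h$ on its slice, and write $h=h(w)$. We may assume $h>R^2$. A *rounding* is a $0$–$1$ vector that has the same sum as $w$ and agrees with $w$ at its integer coordinates.

1. We first show, in the manner of Delaunay's empty sphere, that every rounding $z$ satisfies $\|P(z-w)\|^2\ge h$. For small $t>0$, the point $w'=w-\frac t{1-t}(z-w)$ lies in the slice. Choose $z$ with probability $t$, and otherwise use an optimal random vector for $w'$. The mean is $w$, so
$$
h\le(1-t)h(w')+\frac t{1-t}\|P(z-w)\|^2 .
$$
Using $h(w')\le h$ and letting $t\to0$ proves the claim.

   Call a rounding *nearest* if $\|P(z-w)\|^2=h$. By the claim, an optimal random vector for $w$ takes only nearest values.

2. Fix a nearest rounding $z$. Let $U$ and $V$ be the sets of fractional indices rounded up and down. Put
$$
\sigma=\sum_{i\in U}(1-w_i)=\sum_{j\in V}w_j,\qquad a=\sum_{i\in U}(1-w_i)p_i,\qquad b=\sum_{j\in V}w_jp_j .
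$$
Then $P(z-w)=a-b$. Since $R<\sqrt h\le2\sigma R$, we have $\sigma>1/2$.

   Exchanging $i\in U$ with $j\in V$ gives another rounding, so step 1 yields
$$
\langle a-b,\,p_i-p_j\rangle\le R^2-\langle p_i,p_j\rangle . \tag{5}
$$
Multiply by $(1-w_i)w_j$ and sum over $U\times V$:
$$
\sigma h\le\sigma^2R^2-\langle a,b\rangle=\sigma^2R^2+\frac h4-\frac{\|a+b\|^2}4 . \tag{6}
$$

3. By (6), $h\le\psi(\sigma)R^2$, where $\psi(\sigma)=4\sigma^2/(4\sigma-1)$ is strictly increasing for $\sigma\ge1/2$. Under an optimal distribution,
$$
\mathbb E\sigma=\sum_jw_j(1-w_j)\le N/4 .
$$
Some nearest rounding therefore has $\sigma\le N/4$. This gives $h\le\psi(N/4)R^2$, which is the stated bound.

4. Suppose equality holds. Then every nearest rounding has $\sigma\ge N/4$. This forces $w_j=1/2$ for all $j$, so $N$ is even and $N\ge4$.

   Now (6) shows that $a+b=\frac12\sum_jp_j$ vanishes, and that every inequality (5) is an equality. An exchange thus takes any nearest rounding to a nearest rounding. Exchanges connect all roundings, so all of them are nearest.

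   Applying two disjoint exchanges separately and together gives $\langle p_i-p_j,\,p_l-p_{l'}\rangle=0$ for distinct $i,j,l,l'$. Hence $\langle p_i-p_j,p_l\rangle$ is the same for all $l\ne i,j$. Its sum over these $l$ is $-\langle p_i-p_j,\,p_i+p_j\rangle=0$, so each term is zero. All inner products $\langle p_i,p_j\rangle$ with $i\ne j$ are therefore equal, and $\sum_jp_j=0$ determines their value.

5. Let $N=3$. If $\sum_jw_j=1$, then $h(w)=R^2-\|Pw\|^2$. The case of sum $2$ follows by replacing each $w_j$ with $1-w_j$. The sums $0$ and $3$ are trivial. ∎

We apply the lemma with $N=D$ and $p_j=u_ju_j^T-I/m$, where $u_j\in\mathbb R^m$ are unit vectors. In the Frobenius norm, $R^2=1-1/m$. Let $h_m$ be the maximum of $h(w)$ over all such vectors and all $w$. It is attained, by compactness.

### 3.2 Reduction to the sphere

**Proposition 1.** As $k\to\infty$, uniformly in $n\ge k$,

$$
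k^2\,\mathcal E(m,k,n)\le mh_m+O(k^{-1/2}).
$$

*Proof.* Let $XX^T=I$ and $k>D+1$. Put $v_j=\sqrt{n/k}\,x_j$ and $Z(w)=\sum_jw_jv_jv_j^T$. If $z$ is the indicator of $\mathcal S$, then $\|X_{\mathcal S}^\dagger\|_F^2=\frac nk\operatorname{tr}Z(z)^{-1}$.

1. Let $w$ be a reduced minimizer of $\operatorname{tr}Z(w)^{-1}$ on $\mathcal P_k$, and let $A=Z(w)^{-1}$. The partial derivatives of the objective are $-g_j$, where $g_j=\|Av_j\|^2$. Note that $\sum_jw_jg_j=\operatorname{tr}A$.

   First-order optimality in the direction of the uniform weights $k/n$ gives $\operatorname{tr}A^2\le\operatorname{tr}A$. Consequently,
$$
\|A-I\|_F^2\le m-\operatorname{tr}A . \tag{7}
$$
Optimality also gives $g_j\le g_i$ whenever $w_j<1$ and $w_i>0$. So all fractional indices share one value $g$ of $g_j$, and $g\le\operatorname{tr}A/k\le m/k$.

2. Suppose $\|A-I\|_F^2\ge m(D+1)/k$. Put $\lambda=1-(D+1)/k$, reduce the vector $\lambda w$, and round its fractional weights up. The result $z$ selects at most $k$ columns, and $Z(z)\succeq\lambda Z(w)$. By (7), $\operatorname{tr}Z(z)^{-1}\le\operatorname{tr}A/\lambda\le m$, so this matrix has no excess.

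3. Otherwise $A=I+O(k^{-1/2})$. If there are no fractional indices, or if $g=0$, rounding does not change $Z(w)$ and we are done by (7).

   Assume $g>0$. For fractional $j$, the vectors $u_j=Av_j/\sqrt g$ have unit length. The identity $1=\operatorname{tr}(Av_jv_j^TA)/g$ places the corresponding pairs $(x_jx_j^T,1)$ in a subspace of dimension $D$. Since $w$ is reduced, at most $D$ indices are fractional.

   Apply the definition of $h_m$, adding dummy vectors of weight zero if necessary. It provides a rounding $z$ with $k$ ones such that
$$
H=\sum_{j\text{ fractional}}(z_j-w_j)u_ju_j^T
$$
satisfies $\operatorname{tr}H=0$ and $\|H\|_F^2\le h_m$.

4. Let $E=Z(z)-Z(w)$. Then $AEA=gH$, so $Z(z)=I+O(k^{-1/2})$. Take the trace in
$$
Z(z)^{-1}=A-AEA+AE\,Z(z)^{-1}EA .
$$
The middle term contributes zero, and $AE=gHZ(w)$. Therefore
$$
\operatorname{tr}Z(z)^{-1}\le m+\frac{m^2h_m}{k^2}\bigl(1+O(k^{-1/2})\bigr).
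$$
Dividing by $m$ completes the proof. ∎

### 3.3 Hard matrices from tight frames

Both of our lower bounds use the following inequality. If $Z\succ0$ has eigenvalues $\lambda_i$ and $\|Z-I\|_F\ge\gamma\ge0$, then

$$
\operatorname{tr}(Z+Z^{-1}-2I)=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\ge\frac{\|Z-I\|_F^2}{1+\|Z-I\|_F}\ge\frac{\gamma^2}{1+\gamma}. \tag{8}
$$

**Proposition 2.** Let $u_1,\dots,u_N\in\mathbb R^m$ be unit vectors with $\sum_ju_ju_j^T=\frac NmI$. Suppose they cannot be split into two nonempty, mutually orthogonal families. Suppose also that, for some $\beta>0$,

$$
\Bigl\|\sum_jd_ju_ju_j^T\Bigr\|_F^2\ge\beta\sum_jd_j^2\qquad\text{whenever }\sum_jd_j=0 .
$$

Then, as $k\to\infty$ and $n/k\to\infty$,

$$
\liminf k^2\,\mathcal E(m,k,n)\ge m\beta\,\frac{\lfloor N^2/4\rfloor}{N}.
$$

*Proof.*

1. Put $\theta=\lfloor N/2\rfloor/N$. Choose integers $q_j=k/N+O(1)$ with sum $k-N\theta$. Then choose integers $n_j=\frac nk(q_j+\theta)+O(1)$ with sum $n$. In particular, $n_j/n\to1/N$.

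2. Consider the map $(u_j)\mapsto\frac1N\sum_ju_ju_j^T$ from a product of spheres to the symmetric matrices of trace one. Its differential at the given vectors is onto, as in [16]. Indeed, a traceless symmetric matrix orthogonal to its image has every $u_j$ as an eigenvector. Since the family does not split and spans $\mathbb R^m$, this matrix is scalar, and hence zero.

   By the implicit function theorem, there are unit vectors $u'_j\to u_j$ with $\sum_j\frac{n_j}nu'_ju_j'^T=I/m$. Let $X$ consist of $n_j$ copies of $\sqrt{m/n}\,u'_j$ for each $j$. Then $XX^T=I$.

3. Suppose a full-rank selection $\mathcal S$ of size $k$ uses $z_j$ copies of the $j$-th vector. The matrix $Z=\frac nkX_{\mathcal S}X_{\mathcal S}^T$ has trace $m$, and
$$
Z-I=\frac mk\sum_jd_ju'_ju_j'^T,\qquad d_j=z_j-\frac{kn_j}n=z_j-q_j-\theta+o(1),
$$
with $\sum_jd_j=0$. The integers $z_j-q_j$ sum to $N\theta$, so their squares sum to at least $N\theta$. Hence
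$$
\sum_j(z_j-q_j-\theta)^2\ge N\theta(1-\theta)=\frac{\lfloor N^2/4\rfloor}N .
$$
Uniformly in $\mathcal S$, we obtain
$$
\|Z-I\|_F^2\ge(1-o(1))\,\frac{m^2\beta}{k^2}\,\frac{\lfloor N^2/4\rfloor}N .
$$
By (8), the same asymptotic lower bound holds for $\operatorname{tr}Z^{-1}-m$. Dividing by $m$ proves the claim. ∎

### 3.4 The main theorem

Distinct lines through the origin are *equiangular* if all pairs form the same angle. By Gerzon's theorem [15], $\mathbb R^m$ contains at most $D$ such lines, and equality requires that $m\le3$ or that $m+2$ be the square of an odd integer. Equality is known to occur for $m=2,3,7,23$.

**Theorem 2.** Let $\kappa_2=1$, and let

$$
\kappa_m=\frac{m^2(m+1)^2}{8(m+2)}\qquad\text{for }m\ge3 .
$$

Fix $m\ge2$. As $k\to\infty$ and $n/k\to\infty$,

$$
\frac{\kappa_m}2\le\liminf k^2\,\mathcal E(m,k,n)\le\limsup k^2\,\mathcal E(m,k,n)\le\kappa_m .
$$

If $\mathbb R^m$ contains $D$ equiangular lines, then

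$$
t_F^2(m,k,n)=\frac{mn}k\left(1+\frac{\kappa_m+o(1)}{k^2}\right).
$$

Otherwise the upper limit is strictly less than $\kappa_m$.

*Proof.*

1. For $m\ge3$, Lemma 3 and the identity $D-1=(m-1)(m+2)/2$ give
$$
mh_m\le\frac{(m-1)D^2}{4(D-1)}=\kappa_m .
$$
For $m=2$, the case $N=3$ of the lemma gives $2h_2\le1$. Proposition 1 now proves the upper bound.

2. Suppose $m\ge3$ and the upper limit equals $\kappa_m$. Then $mh_m=\kappa_m$. Since the maximum $h_m$ is attained, Lemma 3 provides $D$ unit vectors with
$$
\langle u_i,u_j\rangle^2=\frac1m-\frac{1-1/m}{D-1}=\frac1{m+2}\qquad(i\ne j).
$$
They span $D$ equiangular lines.

3. Conversely, let unit vectors $u_j$ span $D$ equiangular lines with common squared cosine $c<1$. The Gram matrix of the matrices $u_ju_j^T$ is $(1-c)I+c\mathbf 1\mathbf 1^T$, so they form a basis of the symmetric matrices.

   The identity has the same inner product with each of them, so its coefficients in this basis are equal. Thus $\sum_ju_ju_j^T=\frac DmI$, which gives $c=1/(m+2)>0$. Proposition 2 applies with $N=D$ and $\beta=(m+1)/(m+2)$.

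   For $m=2$ its bound is $1$. For $m\ge3$, Gerzon's condition makes $D$ even, since either $D=6$ or $8$ divides $m+1$. The bound is then $m\beta D/4=\kappa_m$.

4. For arbitrary $m\ge3$, take the $D$ vectors $(e_i-e_j)/\sqrt2$, $i<j$, in the hyperplane $\mathbf 1^\perp\subset\mathbb R^{m+1}$. Their outer products sum to a multiple of the identity on this hyperplane, and the family does not split. The off-diagonal entries show that $\beta=1/2$ is admissible. Proposition 2 gives
$$
\liminf k^2\mathcal E\ge\frac{mD}8\left(1-\frac1{D^2}\right)\ge\frac{mD}8\cdot\frac{m+1}{m+2}=\frac{\kappa_m}2 .\qquad∎
$$

The exact coefficients obtained in this way are $\kappa_2=1$, $\kappa_3=18/5$, $\kappa_7=392/9$ and $\kappa_{23}=38088/25$.

**Remark.** Theorem 1 and Propositions 1 and 2 hold over $\mathbb C$ with the same proofs, using Hermitian matrices and $D=m^2$. Lemma 3 then bounds the coefficient by $m^4/(4(m+1))$. For even $m$, the arguments of steps 2 and 3 show that this value is attained if and only if $\mathbb C^m$ contains $m^2$ equiangular lines. The existence of such lines is Zauner's conjecture [18].

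## 4 A lower bound uniform in the dimension

Theorem 2 fixes $m$. To locate the change of rate, we need a construction that works for all $m$ and $k$ at once.

**Theorem 3.** For $m\ge3$ and $2m\le k\le n/4$,

$$
10^{-4}\min\left\{\frac mk,\frac{m^3}{k^2}\right\}\le\mathcal E(m,k,n)\le\frac52\min\left\{\frac mk,\frac{m^3}{k^2}\right\}.
$$

*Proof.* The upper bound follows from (2), because $k-m+1\ge k/2$ and $D\le m^2$. For the lower bound, we construct a matrix with many directions that would ideally each be selected about half a time.

1. *A graph.* Put
$$
b=\min\left\{\left\lfloor\frac{m-1}2\right\rfloor,\left\lfloor\frac km\right\rfloor\right\},\qquad q=\left\lfloor\frac{m-1}{2b}\right\rfloor,\qquad a=\left\lfloor\frac n{2k}\right\rfloor .
$$
Then
$$
b\ge\frac14\min\left\{m,\frac km\right\},\qquad qb\ge\frac m6,\qquad \frac14\le\frac{ak}n\le\frac12,\qquad \frac{abm}n\le\frac12 . \tag{9}
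$$
For $t\in\overline{1,q}$, let $I_t=\overline{(t-1)b+1,\,tb}$ and $J_t=I_t+qb+1$. On the vertex set $\overline{1,m}$, join every vertex of $I_t$ to every vertex of $J_t$. No edge joins consecutive integers. Let $G$ be the adjacency matrix, so that $\|G\|_2=b$.

2. *Edge vectors.* For $c\in[1/4,3/4]$, let $K=I+\frac{acm}nG$. By (9), $\frac12I\preceq K\preceq\frac32I$.

   The number $(e_i+e_j)^TK^{-1}(e_i+e_j)$ lies in $[4/3,4]$, and by symmetry it is the same for all edges $ij$. By the intermediate value theorem, we can fix $c$ so that all the vectors
$$
u_{ij}=\sqrt c\,K^{-1/2}(e_i+e_j)
$$
have unit length.

   Let $f_i$ be the unit vector in the direction of $K^{-1/2}e_i$. Direct substitution gives
$$
\frac nmI-a\sum_{ij}u_{ij}u_{ij}^T=\sum_{i=1}^m\beta_if_if_i^T,\qquad \beta_i=\left(\frac nm-ac\deg i\right)(K^{-1})_{ii}. \tag{10}
$$
Since $(K^{-1})_{ii}\ge1/K_{ii}=1$, we have $\beta_i\ge5n/(8m)>2$. Taking traces shows that $\sum_i\beta_i=n-aqb^2$ is an integer.

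3. *Completion.* We split the right-hand side of (10) into outer products of unit vectors, following the spectral tetris construction [17].

   For $i=1,\dots,m-1$, take $\lfloor\beta_i\rfloor$ copies of $f_i$, and let $\eta=\beta_i-\lfloor\beta_i\rfloor$. In the plane spanned by $f_i$ and $f_{i+1}$, write the spectral decomposition
$$
\eta f_if_i^T+(2-\eta)f_{i+1}f_{i+1}^T=\lambda_1y_1y_1^T+\lambda_2y_2y_2^T .
$$
As $\lambda_1+\lambda_2=2$, this is the sum of the outer products of the two unit vectors $\sqrt{\lambda_1/2}\,y_1\pm\sqrt{\lambda_2/2}\,y_2$. Take both, and subtract $2-\eta$ from $\beta_{i+1}$, which remains positive. At the end $\beta_m$ is an integer, and we take that many copies of $f_m$.

   Together with $a$ copies of each $u_{ij}$, this gives $n$ unit vectors. Multiply them by $\sqrt{m/n}$ to obtain the columns of a matrix $X$ with $XX^T=I$.

4. *The error of a selection.* Let $\mathcal S$ be a full-rank selection of size $k$ that uses $z_{ij}$ copies of $u_{ij}$. Put $Z=\frac nkX_{\mathcal S}X_{\mathcal S}^T$, so that $\operatorname{tr}Z=m$.

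   After multiplication by $K^{1/2}$, each completion vector is supported on at most two consecutive coordinates. Hence, for every edge $ij$,
$$
\left|\bigl(K^{1/2}(Z-I)K^{1/2}\bigr)_{ij}\right|=\frac{cm}k\left|z_{ij}-\frac{ak}n\right|\ge\frac m{16k}.
$$
The matrix $K$ is block diagonal for the partition into the sets $I_t\cup J_t$ and the remaining single vertices. The principal block $Z_t$ of $Z$ on $I_t\cup J_t$ therefore satisfies
$$
\|Z_t-I\|_F\ge\frac23\cdot\frac{\sqrt2\,bm}{16k}\ge\gamma,\qquad\text{where }\gamma=\frac{bm}{17k}\le\frac1{17}.
$$

5. *Summation.* A principal block of $Z^{-1}$ dominates the inverse of the corresponding block of $Z$. Applying (8) to all blocks of the partition gives
$$
\operatorname{tr}Z^{-1}-m=\operatorname{tr}(Z+Z^{-1}-2I)\ge\frac{q\gamma^2}{1+\gamma}\ge\frac{qb^2m^2}{306\,k^2}.
$$
Divide by $m$ and use (9) to obtain $\mathcal E\ge\min\{m/k,\,m^3/k^2\}/7344$. ∎

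## 5 Conclusion

For matrices with orthonormal rows and $2m\le k\le n/4$, the volume sampling bound gives the correct order of the excess until $k$ reaches about $m^2$. Beyond that point the excess has order $m^3/k^2$. The upper bound on its coefficient is attained exactly in the dimensions where Gerzon's bound is attained.

In the other dimensions, we determine the coefficient only within a factor of two and do not prove that the limit exists. The range $m\le k<2m$ is not settled by our bounds. Algorithm 1 solves a convex program and has not been tested numerically. It remains open whether the quadratic rate can be reached at the $O(nkm)$ cost of [2].

## References

1. I. Kozyrev, A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435, 2025.
2. I. Kozyrev, A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.
3. A. Osinsky, I. Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418, 2026.
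4. F. R. de Hoog, R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra Appl.* 422, 2007.
5. H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.
6. M. Dereziński, M. K. Warmuth. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* 19, 2018.
7. J. Xie, Z. Xu. Subset selection for matrices with fixed blocks. *Israel J. Math.* 245, 2021.
8. A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Math. Oper. Res.* 47, 2022.
9. L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.
10. J. Kiefer. The role of symmetry and approximation in exact design optimality. In *Statistical Decision Theory and Related Topics*, Academic Press, 1971.
11. F. Pukelsheim, S. Rieder. Efficient rounding of approximate designs. *Biometrika* 79, 1992.
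12. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
13. M. Dereziński, F. Liang, M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
14. L. Vandenberghe, S. Boyd, S.-P. Wu. Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.* 19, 1998.
15. P. W. H. Lemmens, J. J. Seidel. Equiangular lines. *J. Algebra* 24, 1973.
16. K. Dykema, N. Strawn. Manifold structure of spaces of spherical tight frames. *Int. J. Pure Appl. Math.* 28, 2006.
17. P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.* 30, 2011.
18. G. Zauner. *Quantendesigns: Grundzüge einer nichtkommutativen Designtheorie.* PhD thesis, University of Vienna, 1999.
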